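# The Four Rates of Lookahead Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information relaxation bounds the optimal value of a Markov decision process (MDP) by revealing the future noise and charging a penalty built from an approximate value function. We determine the order of the resulting duality gap in every finite MDP with i.i.d. noise. For any fixed penalty, the gap over $T$ periods is $\Theta(T)$, $\Theta(\sqrt T)$, $\Theta(\log T)$, or bounded, and no other rate occurs. In a communicating MDP, an error of size $\epsilon$ in the value function leaves a per-period gap that is $\Theta(\epsilon)$, $\Theta(\epsilon^2)$, $e^{-\Theta(1/\epsilon)}$, or exactly zero, and again no other rate occurs. In both cases, a graph on pairs of states determines the rate. Whether the gap is sublinear can be decided in polynomial time for communicating MDPs, but is undecidable in general. We also give explicit bounds, independent of the number of states, for sampled penalties of the kind used in lookahead-bounded Q-learning.

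## 1. Introduction

Information relaxation (IR) is a standard way to bound the optimal value of a stochastic dynamic program (Rogers, 2007; Brown et al., 2010). Write the dynamics as $s_{t+1}=f(s_t,a_t,w_{t+1})$. The controller is shown the entire noise path and pays a penalty generated by a function $\varphi$. The bound is valid for every $\varphi$, and it is exact when $\varphi$ is the optimal value function. However, that function is never available when the bound is needed.

This paper asks how large the gap is for every other $\varphi$. The question is central to lookahead-bounded Q-learning (LBQL), in which El Shar and Jiang (2020) generate penalties from the current iterate and project the iterate onto the resulting bounds. The method relies on inexact iterates producing good bounds. General guarantees do not explain why they should, since they allow a gap proportional to the horizon times the error in $\varphi$.

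Our starting point is a device from the analysis of LBQL: evaluating the upper bound and a policy on a common noise path. Their difference is a longest path in a finite graph driven by the noise. We show that such paths have only four possible growth rates.

**Main Contributions.**

1. We classify the growth of the gap with the horizon for every finite MDP and every $\varphi$, with no recurrence or uniqueness assumption (Theorem 1). For $\varphi=0$, this classifies the least achievable expected regret against hindsight.
2. In communicating MDPs, we show that sublinear expected regret against hindsight forces bounded regret on *every* noise sequence (Theorem 2).
3. In communicating MDPs, we classify the dependence of the gap on the error in $\varphi$ (Theorem 3). Different functions $f$ that represent the same MDP can give a quadratic, an exponentially small, or a zero gap.
4. We prove that sublinearity of the gap is undecidable in general (Theorem 4), and we give explicit bounds for sampled penalties (Theorem 5).

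Section 2 reviews related work and Section 3 sets up the model. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

## 2. Related Literature

Brown and Haugh (2017) develop IR for infinite horizons, and Chen et al. (2020) improve the bound by iteration. For optimal stopping, Desai et al. (2012) give guarantees that are linear in the approximation error, and Belomestny et al. (2013) study the bias of sampled penalties. Balseiro and Brown (2019) analyze the gap in several specific models. We know of no earlier determination of the possible rates in general finite MDPs.

Regret against hindsight is well understood in resource allocation. It can be bounded (Arlotto and Gurvich, 2019; Vera and Banerjee, 2021), and a continuum of exponents also occurs (Besbes et al., 2022). The state spaces in those models grow with $T$, so our results do not cover them. Pla et al. (2026) study lookahead of fixed depth. Theorem 5 is a dual counterpart of the action-gap phenomenon of Farahmand (2011).

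The inner problem of IR is a product of random max-plus matrices. Cohen (1988) gives a law of large numbers for such products, and Merlet (2007) proves a central limit theorem under a memory-loss assumption, which we do not make. Related growth rates appear in the theory of sequence scores: logarithmic growth in Karlin and Dembo (1992), a linear-to-logarithmic transition in Arratia and Waterman (1994), and square-root growth for centered sums in Daudin et al. (2003). Our treatment of negative drift follows the subadditivity argument of Arratia and Waterman.

Aminof et al. (2010) use weighted automata to study online algorithms in the worst case. Closest to our probabilistic setting are Michaliszyn and Otop (2020), who prove uncomputability and approximation results for weighted automata on random words. Our undecidability proof adapts the error-checking constructions of Krob (1994) and Almagor et al. (2011). We sum the errors so that their mean is a computable rational number. Lemma 1 adapts the maximal-row argument from the theory of codes (Berstel et al., 2010).

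## 3. Background

### 3.1 MDP Model

The state space $\mathcal S$ and action space $\mathcal A$ are finite, rewards are $r(s,a)$, and the noise $w_1,w_2,\dots$ is i.i.d. Only the map $f(\cdot,\cdot,w)$ matters, so we may assume that the noise space $\mathcal W$ is finite and that each letter has probability at least $p>0$. A reward that depends on the noise can be stored in the state and paid one period later.

Write $P\varphi(s,a)=\mathbf E\,\varphi(f(s,a,w))$. Let $V_T$ be the optimal expected $T$-period reward from $s_0$, and let $V_T^\pi$ be that of a policy $\pi$. The MDP is *communicating* if some sequence of actions and noise values leads from any state to any other. We use two standard facts (Puterman, 1994, Chapters 8–9).

**(F1)** There is a gain-optimal stationary deterministic policy $\pi$. Both $V_T$ and $V^\pi_T$ equal $gT+O(1)$, where $g$ is the optimal gain at $s_0$. For rational data, $\pi$ and $g$ are computable in polynomial time by linear programming.

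**(F2)** In a communicating MDP, there is a function $h$ such that
$$\Delta(s,a):=g+h(s)-r(s,a)-Ph(s,a)$$
satisfies $\min_a\Delta(s,a)=0$ for all $s$. Any policy that uses only actions with $\Delta=0$ is gain-optimal.

### 3.2 Information Relaxation Duality

For $\varphi:\mathcal S\to\mathbb R$, the penalized reward is
$$r_\varphi(s,a,w)=r(s,a)-\varphi(f(s,a,w))+P\varphi(s,a).$$
In LBQL, $\varphi(s)$ is the maximum over actions of the current Q-iterate. The upper bound and the *duality gap* are
$$U_T=\mathbf E\Big[\max_{a_0,\dots,a_{T-1}}\sum_{t<T}r_\varphi(s_t,a_t,w_{t+1})\Big],\qquad G_T=U_T-V_T .$$
The penalty has mean zero under every nonanticipative policy, so $G_T\ge0$.

### 3.3 Absorption Time Formulation

A discount factor $\gamma$ can be replaced by absorption at an independent geometric time $\tau$ with mean $1/(1-\gamma)$. The absorbing state has zero reward, and $\varphi$ vanishes there. Let $V^*$ be the optimal discounted value and $G^\gamma$ the gap in this formulation.

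The inner objective differs from $\sum_{t<\tau}r_\varphi$ by at most $\|\varphi\|_\infty(1+(1-\gamma)\tau)$. Also $\mathbf EV^\pi_\tau\le V^*(s_0)\le \mathbf EV_\tau$. By (F1), uniformly in $\gamma$,
$$G^\gamma=\mathbf E\,G_\tau+O(1). \tag{1}$$

## 4. Classifying the Duality Gap

Except in Theorem 5, constants may depend on the MDP and on the function that generates the penalty. They never depend on $T$, $\gamma$, or $\epsilon$.

### 4.1 The Pair Graph

A *noise graph* is a finite directed multigraph in which each edge has a label in $\mathcal W$ and a real weight. We write $N$ for its number of vertices and $b>0$ for a bound on the absolute weights. Paths may repeat vertices, and a *positive cycle* is a cycle of positive weight.

Fix a policy $\pi$ as in (F1). The *pair graph* $\mathcal H$ runs an arbitrary controller alongside $\pi$. For each $a$ and $w$, it has an edge with label $w$,
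$$(s,\bar s)\longrightarrow\big(f(s,a,w),\,f(\bar s,\pi(\bar s),w)\big),$$
of weight $r_\varphi(s,a,w)-r_\varphi(\bar s,\pi(\bar s),w)$. We keep only the vertices reachable from $o=(s_0,s_0)$.

Let $D_T$ be the largest weight of a path from $o$ with labels $w_1\cdots w_T$. Following $\pi$ keeps the path on the diagonal at weight zero. Hence, by (F1),
$$D_T\ge0\qquad\text{and}\qquad G_T=\mathbf ED_T+O(1). \tag{2}$$

Now let $C$ be any noise graph, $R$ a set of its vertices, and $v$ a word. Consider the paths in $C$ that start in $R$ and have label sequence $v$. Let $Rv$ be the set of their endpoints, and let $X_C(R,v)$ be their largest weight, or $-\infty$ if there are none. Write $w_{i:j}=w_{i+1}\cdots w_j$, and define
$$\bar X_C(i,j)=X_C(\text{all vertices},w_{i:j}),\qquad Z_C(n)=\max_{0\le i\le j\le n}\bar X_C(i,j).$$
Splitting a path gives $\bar X_C(i,k)\le\bar X_C(i,j)+\bar X_C(j,k)$. Therefore the *drift*
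$$\lambda_C=\lim_{n\to\infty}\mathbf E\bar X_C(0,n)/n\in[-\infty,b]$$
exists. A *component* is a strongly connected component, viewed as an induced subgraph. We call a component $C$

- *gaining* if $\lambda_C>0$;
- *critical* if $\lambda_C=0$ and $C$ has a positive cycle;
- *flat* if $\lambda_C=0$ and $C$ has no positive cycle;
- *losing* if $\lambda_C<0$.

### 4.2 Growth with the Horizon

We begin with three technical results. The main difficulty is that a clairvoyant controller may stay forever in a component that every ordinary policy must leave. We therefore track sets of reachable vertices. Call $R$ *persistent* if $Rv\ne\emptyset$ for every word $v$.

**Lemma 1 (Synchronization).** *Let $C$ be strongly connected with $\lambda_C>-\infty$. Let $\mathcal R$ be the family of persistent sets of the form $\{q\}v$. Then $\mathcal R$ is nonempty, is closed under $R\mapsto Rv$, and covers the vertices of $C$. If $R^*\in\mathcal R$ has maximum cardinality, then:*

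1. *For each vertex $q$, there is a word $u_q$ with $\{q\}u_q=R^*$.*
2. *For each $R\in\mathcal R$, there is a word $z_R$ such that $Rz_R=R^*$ and $\{q\}z_R\in\{\emptyset,R^*\}$ for all $q\in R$.*

After the word $z_R$, any surviving path can be rerouted to any reachable vertex. This makes the longest path behave like a random walk.

**Proposition 1 (Fluctuations).** *In the setting of Lemma 1, let $R\in\mathcal R$ and $X_n=X_C(R,w_{0:n})$. Then:*

1. *$\mathbf EX_n=\lambda_Cn+O(1)$.*
2. *$\mathbf E(X_n-\lambda_Cn)^4=O(n^2)$.*
3. *If $C$ is critical, then $\mathbf E(X_n)_+=\Omega(\sqrt n)$.*

**Lemma 2 (Best Segment).** *Let $C$ be any noise graph.*

1. *If $C$ has no positive cycle, then every path has weight at most $bN$.*
2. *If all components are losing, then $\sum_{n\ge0}\mathbf Ee^{\theta\bar X_C(0,n)}<\infty$ for some $\theta>0$.*
3. *If no component is gaining or critical, then $\mathbf EZ_C(n)=O(\log n)$.*
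4. *If no component is gaining, then $\mathbf EZ_C(n)=O(\sqrt n)$.*

We can now state the first classification.

**Theorem 1 (Four Rates in the Horizon).** *For every finite MDP, initial state, and function $\varphi$, exactly one of the following holds.*

1. *$\mathcal H$ has a gaining component. Then $G_T=\Theta(T)$.*
2. *$\mathcal H$ has a critical component but no gaining one. Then $G_T=\Theta(\sqrt T)$.*
3. *$\mathcal H$ has neither, but some positive cycle is reachable from a flat component and can reach a flat component. Then $G_T=\Theta(\log T)$.*
4. *None of the above holds. Then $G_T=O(1)$.*

*The same rates hold for $G^\gamma$ as $\gamma\uparrow1$, with $1/(1-\gamma)$ in place of $T$.*

In particular, any proof that $G_T=o(T)$ yields $G_T=O(\sqrt T)$, and any proof that $G_T=o(\sqrt T)$ yields $G_T=O(\log T)$.

**Example 1.** Take $\varphi=0$ and let the noise be a fair coin.

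- A controller paid for guessing each toss has a linear gap.
- If it must commit at the start to one guess for all tosses, the gap has order $\sqrt T$.
- If it holds a single ticket that pays one unit per period from activation until the next tail, the gap has order $\log T$, the length of the longest run of heads.
- If it has only one action, the gap is zero.

Both intermediate examples involve an irreversible decision, and the next theorem shows that this is necessary. In a communicating MDP, changing $s_0$ changes $G_T$ by $O(1)$ (Appendix A.5). For such MDPs we therefore take $s_0$ to be recurrent under $\pi$.

**Theorem 2 (Rigidity).** *In a communicating MDP, $\mathcal H$ is strongly connected and $G_T=\Gamma T+O(1)$, where $\Gamma=\lambda_{\mathcal H}$. The following are equivalent:*

1. *$\Gamma=0$.*
2. *$\mathcal H$ has no positive cycle.*
3. *$D_T\le b|\mathcal S|^2$ for every $T$ and every noise sequence.*

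For $\varphi=0$, an average-case statement under one noise law thus implies a worst-case statement about all sequences.

### 4.3 Sensitivity to the Penalty

Let the MDP be communicating, and take $h$ and $\pi$ from (F2). For a fixed function $\psi$, let $\Gamma(\epsilon)$ be the per-period gap when $\varphi=h+\epsilon\psi$. With $s'=f(s,a,w)$ and $\xi(s,a,w)=P\psi(s,a)-\psi(s')$, we have
$$r_\varphi(s,a,w)=g+h(s)-h(s')-\Delta(s,a)+\epsilon\,\xi(s,a,w). \tag{3}$$
Give each edge of $\mathcal H$ the *error weight*
$$\omega=\xi(s,a,w)-\xi(\bar s,\pi(\bar s),w).$$
An edge is *free* if $\Delta(s,a)=0$. The *free graph* $\mathcal H_0$ consists of all vertices of $\mathcal H$ and the free edges, weighted by $\omega$.

**Theorem 3 (Four Rates in the Error).** *As $\epsilon\downarrow0$, exactly one of the following holds.*

1. *$\mathcal H_0$ has a gaining component. Then $\Gamma(\epsilon)=\Theta(\epsilon)$.*
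2. *$\mathcal H_0$ has a critical component but no gaining one. Then $\Gamma(\epsilon)=\Theta(\epsilon^2)$.*
3. *$\mathcal H_0$ has neither, but has a positive cycle. Then $\Gamma(\epsilon)=e^{-\Theta(1/\epsilon)}$.*
4. *$\mathcal H_0$ has no positive cycle. Then $\Gamma(\epsilon)=0$ for all small $\epsilon$.*

Intuitively, a suboptimal action pays off only if it gives access to a free path of weight about $1/\epsilon$. The gap is about the reciprocal of the waiting time for such a path.

**Corollary 1.** *Suppose each state has exactly one action with $\Delta=0$. Then $\Gamma(\epsilon)=O(\epsilon^2)$. If, in addition, any two trajectories of $\pi$ driven by common noise meet with positive probability, then $\Gamma(\epsilon)\le e^{-\Omega(1/\epsilon)}$.*

The meeting condition holds, for example, when the chain of $\pi$ is unichain and aperiodic and $f$ draws successors independently across state-action pairs. The bound is then exponentially more accurate than the function that generates it.

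**Example 2.** Let $\mathcal S=\mathcal A=\{0,1\}$, $r(s,a)=-\kappa a$, and $\psi(s)=s$. Let $w=(u,v)$ consist of two independent fair bits. In every row below, the next state is uniform, $h=0$, and $\pi\equiv0$. The error weight is $\bar s'-s'$.

| $\kappa$ | $f(s,a,w)$ | Free graph | $\Gamma(\epsilon)$ |
|---|---|---|---|
| 0 | $a\oplus u$ | Drift $1/2$ | $\Theta(\epsilon)$ |
| 1 | $s\oplus a\oplus u$ | Off-diagonal weights form a simple random walk | $\Theta(\epsilon^2)$ |
| 1 | $(sv)\oplus a\oplus u$ | The same walk, killed when $v=0$ | $e^{-\Theta(1/\epsilon)}$ |
| 1 | $a\oplus u$ | All weights are zero | $0$ for small $\epsilon$ |

The last three rows have identical rewards and transition probabilities. They differ only in how the simulator uses its random numbers.

### 4.4 Deciding Tightness

By Theorem 2, tightness in a communicating MDP reduces to detecting a positive cycle, which takes polynomial time. Equivalently, there must be a potential $u$ on the vertices of $\mathcal H$ such that each edge from $q$ to $q'$ has weight at most $u(q)-u(q')$. The weights are affine in $\varphi$. One linear program therefore decides whether the span of given features contains a penalty with bounded gap.

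Without communication, no test exists.

**Theorem 4 (Undecidability).** *No algorithm decides, given a finite MDP with rational data and $\varphi=0$, whether $G_T=o(T)$.*

### 4.5 Bounds with Sampled Penalties

El Shar and Jiang (2020, Theorem 1(ii)) prove that the bounds of their idealized algorithm become tight when penalties are computed exactly. We now bound the gap that remains when expectations are estimated from $K$ samples.

Let $\tilde f$ be the transition function with absorption. Its noise includes an absorption coin common to all state-action pairs. Each period uses a fresh batch $w^1_{t+1},\dots,w^K_{t+1}$, also shared by all pairs. The sampled bound is
$$\hat U=\max_{a_0,a_1,\dots}\sum_{t<\tau}\Big[r(s_t,a_t)-\varphi(s_{t+1})+\frac1K\sum_{k=1}^K\varphi\big(\tilde f(s_t,a_t,w^k_{t+1})\big)\Big].$$
Write $\operatorname{sp}$ for the maximum minus the minimum over $\mathcal S$, and let $\nu>0$ satisfy
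$$\nu^2\ge\operatorname{sp}(\varphi-V^*)^2+\operatorname{sp}(\varphi)^2/K.$$

**Theorem 5 (Explicit Bounds).** *Let $\pi^*$ be an optimal discounted policy, and suppose $V^*(s)-Q^*(s,a)\ge\delta>0$ whenever $a\ne\pi^*(s)$. Then*
$$(1-\gamma)\big(\mathbf E\hat U-V^*(s_0)\big)\le\frac{3\nu^2}{2\delta}\log\Big(e+\frac{|\mathcal A|\delta^2}{\nu^2}\Big).$$
*Suppose also that any two trajectories of $\pi^*$ driven by common noise meet within $m$ steps with probability at least $1/2$. If*
$$\beta:=9m|\mathcal A|\exp\Big(-\frac{\delta}{3\nu\sqrt m}\Big)\le\frac12,$$
*then the left side is at most $6\beta\nu\sqrt m$.*

Consider the second case with $\varphi=V^*$, and hold $\delta$, $m$, $|\mathcal A|$, and $\operatorname{sp}(V^*)$ fixed. A total gap of $\eta$ then requires a batch size of only $O\big(\log^2\frac1{(1-\gamma)\eta}\big)$.

## 5. Conclusion

We have classified the growth of perfect information duality gaps with the horizon in all finite MDPs, and their dependence on the penalty error in all communicating ones. The results identify when inexact value functions give very accurate bounds. They also show that the choice of $f$ can change the order of accuracy.

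Theorems 1 and 3 give orders of magnitude, and we have not determined their leading constants. Other open directions are relaxations that reveal only part of the noise, and models with budgets that grow with the horizon.

## Appendix A. Proofs

Let $\mathcal F_t$ be generated by $w_1,\dots,w_t$. Ties between paths are broken by a fixed rule.

### A.1 Proof of Lemma 1

Since $\lambda_C>-\infty$, every word labels a path in $C$. Suppose $\mathcal R$ is empty, and list the vertices as $q_1,\dots,q_N$. We can successively choose words $v_i$ with $\{q_i\}v_1\cdots v_i=\emptyset$. Then $v_1\cdots v_N$ labels no path, a contradiction. Closure under $R\mapsto Rv$ follows from the definition. Strong connectivity then shows that $\mathcal R$ covers $C$.

*Part 1.* Write $R^*=\{q^*\}v^*$ and choose $y$ with $q^*\in\{q\}y$. The set $\{q\}yv^*$ contains $R^*$, so it belongs to $\mathcal R$. By maximality, it equals $R^*$.

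*Part 2.* Start with the empty word $z$ and process the vertices $q\in R$ in turn. If $\{q\}z\neq\emptyset$, pick $q'\in\{q\}z$ and replace $z$ by $zu_{q'}$. After this replacement,
$$R^*\subseteq\{q\}z\subseteq Rz\in\mathcal R,$$
so all three sets are equal. The property $\{q\}z\in\{\emptyset,Rz\}$ survives later extensions of $z$. At least one extension occurs, so the final word has the required properties. ∎

### A.2 Proof of Proposition 1

The process $R_t=Rw_{0:t}$ is a Markov chain on $\mathcal R$. The state $R^*$ is accessible from every state, so the chain has one recurrent class. Let $\Lambda$ be its transition matrix and $\mu$ its stationary law.

*Rerouting.* Let $i\le t$ be the largest index such that $i=0$ or $w_{i:t}$ begins with $z_{R_i}$. Put $\ell_t=t-i$. Let $L\ge1$ bound the lengths of the words $z_R$. Each window of length $L$ begins with the appropriate word with conditional probability at least $p^L$. Hence
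$$\mathbf P(\ell_t>kL)\le(1-p^L)^k,$$
and all moments of $\ell_t$ are bounded uniformly in $t$ and $R$.

We claim that, for every word $v$,
$$X_t+X_C(R_t,v)-2b\ell_t\ \le\ X_C(R,w_{0:t}v)\ \le\ X_t+X_C(R_t,v). \tag{4}$$
The right inequality follows by splitting a path. For the left one, take a path attaining $X_t$, and let $q$ be its vertex at time $i$. If $i>0$, the path survives $z_{R_i}$, so $\{q\}w_{i:t}=R_t$ by Lemma 1. We can therefore replace its last $\ell_t$ edges so that it ends at any chosen vertex of $R_t$. If $i=0$, we replace the whole path. In either case we lose at most $2b\ell_t$, and we can append a path attaining $X_C(R_t,v)$.

*The mean.* Let $m_n(R)=\mathbf EX_C(R,w_{0:n})$, viewed as a vector indexed by $\mathcal R$. By (4), there is a constant $c_0$ such that
$$\|m_{t+k}-m_t-\Lambda^tm_k\|_\infty\le c_0 .$$
Thus $\mu m_n+c_0$ is subadditive and $\mu m_n-c_0$ is superadditive. Fekete's lemma gives $|\mu m_n-\lambda n|\le c_0$ for some real $\lambda$.

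Taking $(t,k)=(n,1)$ and $(t,k)=(1,n)$ gives $\|(I-\Lambda)m_n\|_\infty\le2c_0+2b$. The kernel of $I-\Lambda$ consists of the constant vectors, so $m_n-(\mu m_n)\mathbf 1$ is bounded. Hence, for some $c_1$,
$$|m_n(R)-\lambda n|\le c_1\quad\text{for all }n\text{ and }R. \tag{5}$$

*The fourth moment.* Fix $n$ and set $M_t=\mathbf E[X_n\mid\mathcal F_t]$. By (4) and (5),
$$X_t-2b\ell_t-c_1\ \le\ M_t-\lambda(n-t)\ \le\ X_t+c_1. \tag{6}$$
Inequality (4) also gives $|X_t-X_{t-1}|\le b+2b\ell_{t-1}$. The increments of $M_t$ therefore have uniformly bounded fourth moments. Burkholder's and Minkowski's inequalities yield, for a universal constant $c$,
$$\|M_n-M_0\|_4^2\le c\sum_{t\le n}\|M_t-M_{t-1}\|_4^2=O(n).$$
Since $\mathcal R$ covers $C$, we have $\bar X_C(0,n)=\max_{R\in\mathcal R}X_C(R,w_{0:n})$. Its mean is therefore $\lambda n+O(\sqrt n)$, so $\lambda=\lambda_C$. This proves Parts 1 and 2.

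*The critical case.* For each vertex $q$, there is a word $y_q$ that labels paths of weight at least $2c_1+1$ from $q$ to every vertex of $R^*$. To construct it, travel to a positive cycle, loop sufficiently often, and apply Part 1 of Lemma 1. Let $L'$ bound the lengths of these words.

Fix $t\le n-L'$, and let $q$ be the endpoint of a path attaining $X_t$. With conditional probability at least $p^{L'}$, the next $j=|y_q|$ letters spell $y_q$. On this event,
$$X_n\ge X_t+2c_1+1+X_C(R^*,w_{t+j:n}).$$
Since $\lambda=0$, (5) and (6) give $M_{t+j}\ge M_t+1$ on the same event. The index $j$ is $\mathcal F_t$-measurable, so
$$\mathbf E(M_{t+L'}-M_t)^2\ge \mathbf E(M_{t+j}-M_t)^2\ge p^{L'}.$$
Summing over disjoint windows gives $\operatorname{Var}X_n=\Omega(n)$. For $Y=X_n-\mathbf EX_n$, Hölder's inequality gives
$$2\,\mathbf EY_+=\mathbf E|Y|\ge\frac{(\mathbf EY^2)^{3/2}}{(\mathbf EY^4)^{1/2}}=\Omega(\sqrt n).$$
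Since $\mathbf EX_n=O(1)$, Part 3 follows. ∎

### A.3 Proof of Lemma 2

*Part 1.* Deleting cycles does not decrease the weight of a path, and it leaves fewer than $N$ edges.

*Part 2.* For a losing component $B$, choose $L$ with $\mathbf E\bar X_B(0,L)<0$. This variable takes finitely many values, possibly including $-\infty$. Thus $\rho=\mathbf Ee^{\theta\bar X_B(0,L)}<1$ for all small $\theta>0$. Subadditivity and independence give
$$\mathbf Ee^{\theta\bar X_B(0,n)}\le e^{\theta bL}\rho^{\lfloor n/L\rfloor},$$
which is summable in $n$. Choose one $\theta$ that works for all components.

A path in $C$ visits a sequence of distinct components, joined by fewer than $N$ edges. Bound $e^{\theta\bar X_C(0,n)}$ by a sum over these sequences and over the time spent in each component. Disjoint time intervals are independent. After summing over $n$, each sequence contributes at most $e^{\theta bN}$ times a product of convergent series.

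*Part 3.* The same decomposition gives $Z_C(n)\le bN+\sum_BZ_B(n)$. A flat component contributes $O(1)$ by Part 1. For a losing component, Jensen's inequality and Part 2 give
$$\mathbf EZ_B(n)\le\theta^{-1}\log\sum_{0\le i\le j\le n}\mathbf Ee^{\theta\bar X_B(i,j)}=O(\log n).$$

*Part 4.* It remains to treat a component with $\lambda_B=0$. Proposition 1 gives $\mathbf E[\bar X_B(i,j)_+^4]=O((j-i)^2)$. By monotonicity we may assume $n=2^J$. Every subinterval is a union of dyadic intervals, with at most two of each length. There are $2^{J-k}$ dyadic intervals of length $2^k$. Bounding each maximum through fourth moments gives
$$\mathbf EZ_B(n)\le2\sum_{k=0}^J\big(2^{J-k}\,O(4^k)\big)^{1/4}=O(2^{J/2}).\qquad∎$$

### A.4 Proof of Theorem 1

By (2), it suffices to estimate $\mathbf ED_T$. The upper bounds in Cases 1–3 follow from $D_T\le Z_{\mathcal H}(T)\le bT$ and Lemma 2.

*Lower bounds in Cases 1 and 2.* Let $C$ be the gaining or critical component. By Lemma 1, there is a word $y$ that labels paths from $o$ to every vertex of its set $R^*$. With probability at least $p^{|y|}$, the noise begins with $y$. On that event,
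$$D_T\ge\big(X_C(R^*,w_{|y|:T})-b|y|\big)_+ .$$
Since $D_T\ge0$ otherwise, Proposition 1 gives both lower bounds.

*Lower bound in Case 3.* Let $C_1$ and $C_2$ be the flat components before and after the cycle, with sets $R_1^*$ and $R_2^*$. Condition on an initial word $y$ leading to all of $R_1^*$. Restart the clock, and put $n=T-|y|$.

Let $X_t=X_{C_1}(R_1^*,w_{0:t})$, and let $q_t$ be the endpoint of a path attaining it. Since $C_1$ has no positive cycle, $X_n\le bN$ and $X_t\ge X_n-bN$ for all $t\le n$. The first inequality and Proposition 1 give $\mathbf E|X_n|=O(1)$.

There is an integer $c$ with the following property. For every $q\in C_1$ and $k\ge1$, some word $y_{q,k}$ of length at most $ck$ labels paths of weight at least $k$ from $q$ to every vertex of $R_2^*$. These paths traverse the positive cycle $O(k)$ times. Take $k=\lfloor\alpha\log n\rfloor$, with $\alpha>0$ small enough that $p^{ck}\ge n^{-1/2}$.

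Divide time into $\lfloor n/(ck)\rfloor$ windows of length $ck$. A window starting at time $t$ *succeeds* if it begins with $y_{q_t,k}$. Each window succeeds with conditional probability at least $n^{-1/2}$. The event $\mathcal E$ that some window succeeds therefore has probability $1-o(1)$.

Let $\sigma$ be the stopping time at which the first successful word is completed. On $\mathcal E$,
$$D_T\ge-b|y|+(X_n-bN)+k+X_{C_2}(R_2^*,w_{\sigma:n}).$$
By Proposition 1, the last term has bounded conditional mean given $\mathcal F_\sigma$. Hence
$$\mathbf ED_T\ge p^{|y|}\big(k\,\mathbf P(\mathcal E)-O(1)\big)=\Omega(\log T).$$

*Upper bound in Case 4.* Every component is flat or losing. Let $\mathcal L$ be the subgraph induced by the losing components.

Consider the portion of a path between its first and last visits to flat components. Every cycle on its vertices is reachable from a flat component and can reach one, so no such cycle is positive. This portion therefore has weight at most $bN$. Apart from two connecting edges, the rest of the path is a prefix and a suffix in $\mathcal L$. Consequently,
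$$D_T\le b(N+2)+\max_{i\le T}\bar X_{\mathcal L}(0,i)+\max_{j\le T}\bar X_{\mathcal L}(j,T),$$
where the maxima are omitted if $\mathcal L$ is empty. This bound also covers paths that visit no flat component. By Jensen's inequality, each maximum has mean at most
$$\theta^{-1}\log\sum_{n\ge0}\mathbf Ee^{\theta\bar X_{\mathcal L}(0,n)},$$
which is finite by Lemma 2.

Finally, put $H=1/(1-\gamma)$. As $H\to\infty$, we have $\mathbf E\tau=H$, $\mathbf E\sqrt\tau=\Theta(\sqrt H)$, and $\mathbf E\log\tau=\Theta(\log H)$. The claim for $G^\gamma$ follows from (1). ∎

### A.5 Proof of Theorem 2

We first justify the choice of initial state. In a communicating MDP, some stationary policy leads from $s$ to $s'$ in a time $\sigma$ of finite mean. The clairvoyant controller may follow it before optimizing, so
$$U_T(s)\ge U_T(s')-2\|r_\varphi\|_\infty\mathbf E\sigma .$$
The same argument applies to $V_T$, and with $s$ and $s'$ exchanged.

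Next, apply Lemma 1 to the graph on $\mathcal S$ with edges $s\to f(s,a,w)$ of label $w$ and weight zero. Every nonempty set in this graph is persistent. If a word $v$ leads from $o$ to $(s,\bar s)$, then $s$ and $\bar s$ both belong to $R=\{s_0\}v$. Thus $\{s\}z_R=Rz_R$, and this set contains the state that $\pi$ reaches from $\bar s$ under $z_R$. So $(s,\bar s)$ can reach the diagonal. Since $s_0$ is recurrent under $\pi$, it can then return to $o$.

Hence $\mathcal H$ is strongly connected. Proposition 1 with $R=\{o\}$, together with (2), gives $G_T=\lambda_{\mathcal H}T+O(1)$.

Statement 2 implies Statement 3 by Lemma 2, and Statement 3 implies Statement 1. Finally, suppose there is a positive cycle. From each diagonal vertex there is then a path of weight at least one back to the diagonal. Let $L$ bound the lengths of these paths. In each window of length $L$, the controller takes this path if the noise permits it, and follows $\pi$ at all other times. This gives $\mathbf ED_T\ge p^L\lfloor T/L\rfloor$, so $\Gamma>0$. ∎

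### A.6 Proof of Theorem 3

The terms involving $h$ in (3) telescope. We may therefore give the edges of $\mathcal H$ the weights $\epsilon\omega-\Delta$ without changing $\Gamma(\epsilon)$. Assume $\epsilon\le1$. Let $b$ bound both $|\omega|$ and $\Delta$. Let $\delta$ be the smallest positive value of $\Delta$, or $1$ if there is none.

*Upper bounds.* Put $L=\delta/\epsilon-2b$, which is positive for small $\epsilon$. Let $\sigma$ be the first $n$ with $Z_{\mathcal H_0}(n)\ge L$. Up to time $\sigma$, every free path has error weight at most $L+b$. A path in this period with $k$ nonfree edges thus has weight at most
$$(k+1)\,\epsilon(L+b)+k(\epsilon b-\delta)=\epsilon(L+b)\le\delta .$$
The time $\sigma$ depends only on the noise, so restarting at $\sigma$ produces i.i.d. periods. The elementary renewal theorem gives $\Gamma(\epsilon)\le\delta/\mathbf E\sigma$, including when $\mathbf E\sigma=\infty$.

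If $\mathbf EZ_{\mathcal H_0}(n)\le L/2$, Markov's inequality gives $\mathbf P(\sigma>n)\ge1/2$, and hence $\Gamma(\epsilon)\le2\delta/n$. By Lemma 2 and the bound $Z_{\mathcal H_0}(n)\le bn$, we may take $n=\Omega(1/\epsilon)$, $n=\Omega(1/\epsilon^2)$, and $n=e^{\Omega(1/\epsilon)}$ in Cases 1, 2, and 3, respectively. In Case 4, every $n$ is allowed once $\epsilon$ is small.

*Lower bounds.* Fix a vertex $q$ and an integer $n\ge1$. Starting at a diagonal vertex, form a block of time with three parts:

1. The first part has the length of a shortest path in $\mathcal H$ to $q$.
2. The second part has length $n$.
3. The third part has length $N$.

With probability at least $p^N$, the first part spells the labels of that shortest path. In the second part, consider the best free path from $q$. With conditional probability at least $p^N$, the third part allows a return from its endpoint to the diagonal, after which the controller follows $\pi$. Both connections exist because $\mathcal H$ is strongly connected. Together they cost at most $4bN$.

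The controller takes this detour when it is available and profitable, and otherwise follows $\pi$. Either way, the block ends on the diagonal. Repeating such blocks and averaging the resulting inequality over $q$ gives
$$\Gamma(\epsilon)\ge\frac{p^{2N}}{N(n+2N)}\;\mathbf E\big(\epsilon\bar X_{\mathcal H_0}(0,n)-4bN\big)_+ .$$
By Proposition 1, the expectation is at least one for some $n=O(1/\epsilon)$ in Case 1, and for some $n=O(1/\epsilon^2)$ in Case 2. In Case 3, repeating the positive cycle gives a word of length $n=O(1/\epsilon)$ on which the integrand is at least one. That word has probability at least $p^n$. ∎

### A.7 Proof of Corollary 1

Each vertex has exactly one outgoing free edge for each label. Free paths are therefore trajectories of a finite Markov chain.

In a closed component, the weight of the path from any fixed vertex is a mean-zero martingale with bounded increments. The drift is thus zero. From a component that is not closed, each of the finitely many trajectories exits almost surely. Some word then labels no path in that component, so its drift is $-\infty$. No component is gaining, and Theorem 3 gives the first claim.

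Under the meeting condition, every closed component contains a diagonal vertex. Free edges preserve the diagonal and have weight zero there. No component is critical, and Theorem 3 gives the second claim. ∎

### A.8 Proof of Theorem 4

We use the following theorem of Conway (1972). Let $q_0,\dots,q_{d-1}$ be positive rationals such that $F(n)=q_{n\bmod d}\,n$ is an integer for every positive integer $n$. Given these numbers and a positive integer $x$, it is undecidable whether the orbit of $x$ under $F$ contains $1$.

*The noise.* Let the noise be uniform on $d+2$ letters: a *stroke*, and the *tags* $0,\dots,d-1,\mathsf{end}$. Ignore any strokes before the first tag. The sequence then splits into i.i.d. blocks $(c,n)$, each consisting of a tag $c$ followed by $n\ge0$ strokes. The length $n$ is geometric and independent of $c$.

An *episode* is a run of blocks $(c_1,n_1),\dots,(c_k,n_k)$ that stops with the first block tagged $\mathsf{end}$. Episodes are i.i.d. and have mean length $d+2$. Define
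$$\mathrm{Err}=\mathbf 1\{n_1\ne x\}+\mathbf 1\{n_k\ne1\}+\sum_{i<k}\Big(\mathbf 1\{n_i\not\equiv c_i \bmod d\}+|n_{i+1}-q_{c_i}n_i|\Big).$$
Then $\mathbf P(\mathrm{Err}=0)>0$ exactly when the orbit of $x$ contains $1$. Every nonzero value of $\mathrm{Err}$ is at least $\kappa$, the reciprocal of a common denominator of the $q_j$.

*The mean error is a computable rational.* Each numerical tag appears once per episode on average. For independent block lengths $n$ and $n'$, it follows that
$$\mathbf E\,\mathrm{Err}=\mathbf P(n\ne x)+\mathbf P(n\ne1)+\sum_{j<d}\Big(\mathbf P(n\not\equiv j \bmod d)+\mathbf E|n'-q_jn|\Big).$$
The probabilities are geometric sums. For $y\ge0$, memorylessness gives
$$\mathbf E|n'-y|=y-\mathbf En'+2(d+2)^{-\lceil y\rceil}\big(\lceil y\rceil-y+\mathbf En'\big).$$
Substitute $y=q_jn$ and split the values of $n$ by their residue modulo the denominator of $q_j$. The last term then gives finitely many geometric series with rational data. Hence $\lambda_0=\mathbf E\,\mathrm{Err}/(d+2)$ is a computable rational.

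*The MDP.* An action consists of a mode and a sign, and it takes effect when the next letter is a tag. At the first tag of an episode, the controller selects one of two modes.

- In the first mode, the episode pays $\kappa$ and nothing else.
- In the second mode, finite counters check and pay the indicator terms of $\mathrm{Err}$ as blocks close. At each tag $c_i\ne\mathsf{end}$, the controller selects a sign $\sigma_i\in\{-1,1\}$. Each stroke in block $i$ pays $\sigma_{i-1}-\sigma_iq_{c_i}$. The first term is omitted when $i=1$, and the second is omitted when $c_i=\mathsf{end}$.

This requires finitely many states. In the second mode, the strokes pay $\sum_{i<k}\sigma_i(n_{i+1}-q_{c_i}n_i)$ in total. A clairvoyant controller therefore earns exactly $\max(\mathrm{Err},\kappa)$ per episode. By the renewal-reward theorem, its reward per period converges almost surely to
$$\lambda=\lambda_0+\frac{\kappa\,\mathbf P(\mathrm{Err}=0)}{d+2}.$$

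Add an initial state that offers a choice between this system and an absorbing state paying $\lambda_0$ per period. Bounded convergence gives $U_T/T\to\lambda$. The optimal gain satisfies $\lambda_0\le g\le\lambda$, and $G_T/T\to\lambda-g$.

The orbit of $x$ therefore avoids $1$ if and only if $g=\lambda_0$ and $G_T=o(T)$. Since $g$ is computable, a test for $G_T=o(T)$ would contradict Conway's theorem. ∎

### A.9 Proof of Theorem 5

In this proof, $P$ includes absorption and $\hat P_t$ denotes the batch average. Put $\Delta(s,a)=V^*(s)-Q^*(s,a)$ and $\chi=\varphi-V^*$. The penalized reward in period $t$ equals
$$V^*(s_t)-V^*(s_{t+1})-\Delta(s_t,a_t)+\xi_t(s_t,a_t),$$
where
$$\xi_t(s,a)=P\chi(s,a)-\chi\big(\tilde f(s,a,w_{t+1})\big)+(\hat P_t-P)\varphi(s,a).$$
Let $\bar s_t$ be the trajectory of $\pi^*$, and set $d_t=\xi_t(s_t,a_t)-\xi_t(\bar s_t,\pi^*(\bar s_t))$. The terms in $V^*$ telescope, and the sum of $\xi_t$ along $\pi^*$ has mean zero. Thus
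$$\mathbf E\hat U-V^*(s_0)=\mathbf E\max_{a_0,a_1,\dots}\sum_{t<\tau}\big(d_t-\Delta(s_t,a_t)\big). \tag{7}$$
Absorption is common to both trajectories. For fixed states and actions, $d_t$ is therefore a sum of independent centered terms. One has range at most $2\operatorname{sp}(\chi)$, and $K$ have range at most $2\operatorname{sp}(\varphi)/K$. Hoeffding's lemma gives
$$\mathbf Ee^{\theta d_t}\le e^{\theta^2\nu^2/2}. \tag{8}$$

*The first bound.* Define
$$S_t=\theta^{-1}\log\sum_{a_0,\dots,a_{t-1}}\exp\Big(\theta\sum_{i<t}\big(d_i-\Delta(s_i,a_i)\big)\Big).$$
Then $S_0=0$, and $S_\tau$ dominates the maximum in (7). Each action sequence has one extension with $\Delta=0$, and its other extensions have $\Delta\ge\delta$. By (8) and Jensen's inequality, each increment of $S_t$ before absorption has conditional mean at most
$$\theta\nu^2/2+|\mathcal A|e^{-\theta\delta}/\theta .$$
The increments are bounded, so optional stopping bounds (7) by this quantity times $1/(1-\gamma)$. Taking $\theta=\delta^{-1}\log(e+|\mathcal A|\delta^2/\nu^2)$ gives the first bound.

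*The second bound.* An *excursion* starts when $s_t=\bar s_t$ and the controller deviates from $\pi^*$. It ends when the two states next agree, which happens by time $\tau$. Outside excursions, the summands in (7) vanish. Let $Y_t$ be the largest weight of an excursion starting at time $t$. Then (7) is at most $\mathbf E\sum_{t<\tau}(Y_t)_+$.

Split an excursion into segments, each consisting of one deviation followed by steps of $\pi^*$. A segment of length $n\ge2$ requires the trajectories to stay apart during $n-2$ steps of $\pi^*$. This has probability at most $2^{-\lfloor(n-2)/m\rfloor}\le4\cdot2^{-n/m}$. The last bound also holds for $n=1$.

Set $\theta=1/(3\nu\sqrt m)$. From any pair of states, consider the sum of $e^{\theta\cdot\text{weight}}$ over all possible next segments. By (8) and the Cauchy–Schwarz inequality, its expectation is at most
$$|\mathcal A|e^{-\theta\delta}\sum_{n\ge1}2\,e^{n\theta^2\nu^2}\,2^{-n/(2m)}\le|\mathcal A|e^{-\theta\delta}\,\frac{2m}{\frac12\log2-\frac19}\le\beta .$$
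By successive conditioning, excursions with $k$ segments contribute at most $\beta^k$. Given the past and $t<\tau$, it follows that
$$\mathbf E(Y_t)_+\le\theta^{-1}\mathbf Ee^{\theta Y_t}\le\theta^{-1}\sum_{k\ge1}\beta^k\le6\beta\nu\sqrt m .$$
Summing over $t<\tau$ completes the proof. ∎
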